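# The Tracking Entropy: Sharp Energy Limits for Target Tracking with Controlled Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policies for target tracking with controlled sensing are usually obtained by approximating a Partially Observable Markov Decision Process (POMDP), or by learning on the equivalent Track-MDP. This paper studies how much energy an optimal policy needs. The target is a Markov chain with boundedly many moves per cell. An active sensor detects a target in its cell with probability $q$ and raises no false alarms. A quantity $H^*$, termed the tracking entropy, is defined from the Rényi entropy rates of the chain. It is shown that the expected energy between detections can be kept bounded if $-\log(1-q)>H^*$. It cannot if $-\log(1-q)<H^*$, provided the kernel is doubly substochastic and its Rényi rates are differentiable in their order. For independent moves on a tree, $H^*$ is the largest rate $R$ at which the source coding error exponent is at most $R$. It can differ from the Shannon entropy, the guesswork exponent and the logarithm of the number of moves. For independent moves on random permutation networks with $n$ cells, the energy needed below the threshold is $n^{\gamma+o(1)}$, with $\gamma$ explicit. For independent moves, bounded energy remains achievable above the threshold under sufficiently rare false alarms.

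## I. Introduction

A target moves among cells, each of which holds a sensor. At every step a controller chooses which sensors to activate, and it pays for each activation. This is the problem of target tracking with controlled sensing (TTCS). Its purpose is to follow the target at a cost that does not grow with the size of the network. We ask when this is possible, and what tracking costs when it is not.

Existing work formulates TTCS as a POMDP and studies approximate solutions [2], [3], notably the $\mathrm{Q}_{\mathrm{MDP}}$ rule [4]. Subramaniam, Gerogiannis, Hare and Veeravalli [1] observed that the last detected cell and the actions taken since then form the state of an MDP, the Track-MDP. They showed that it has the same optimal value as the POMDP, and reported that a learned policy outperforms $\mathrm{Q}_{\mathrm{MDP}}$. Search theory treats the related problem of allocating imperfect looks for a moving target [5]. These works give algorithms and numerical bounds, but they do not identify the property of the motion that governs the optimal energy.

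Several thresholds are known for related problems. Data-rate theorems [6], [7], the critical loss probability for Kalman filtering [8], and the Rényi conditions of [9] concern observation through a given channel, where the observer does not pay for the size of the region searched. Detection and estimation of a path in noise have been studied with every sensor active [10]–[12].

The closest antecedent is guesswork [13]. Arıkan [14] showed that the mean cost of finding a motionless object is governed by the Rényi entropy of order $1/2$, and derived from this the cutoff rate of sequential decoding. That quantity does not give the answer for TTCS. A decoder can postpone an unlikely hypothesis at no cost. A tracker that postpones it lets it spread over more cells, while a tracker that examines it at once pays for it even when the target is elsewhere. This conflict produces a different threshold.

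### A. Contributions

Let $\theta=-\log(1-q)$. We call a kernel *regular* if it is doubly substochastic and its Rényi growth rate, defined in Section IV, is differentiable.

1. We prove that bounded energy per detection is achievable if $\theta>H^*$. For regular kernels it is impossible if $\theta<H^*$.
2. For regular kernels and the perfect sensors of [1], read once every $N$ moves, we prove that the optimal energy per detection is $e^{N(H^*+o(1))}$.
3. For independent moves and a safe sensing action of cost $D$, we give a policy of energy $D^{\gamma+o(1)}$ below the threshold. The exponent is optimal on random permutation networks with at least $D$ cells. On these networks, for $q<1$, $\mathrm{Q}_{\mathrm{MDP}}$ fails even above the threshold.
4. For independent moves, we show that the threshold is stable under sufficiently rare false alarms.

Sections II and III give the model, and Section IV defines $H^*$. Section V states the results, and Section VI evaluates the threshold in an example. The theorems are proved in the Appendix.

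### B. Notation

Logarithms are natural, and $[Z]=\{1,\dots,Z\}$. The Shannon entropy of $Q$ is $H(Q)$, and $\hat H(w)$ is the entropy of the empirical distribution (type) of a word $w$. For a nonnegative vector $\mu$, $\mu^{\downarrow}(j)$ is its $j$-th largest entry.

## II. Problem Formulation

### A. Process Model

The target $x_t$ is a Markov chain on a countable set $\mathcal X$ of cells. Each row of its kernel $P$ has at most $Z$ nonzero entries. The controller knows $P$ and observes $x_0$, so our lower bounds also apply to controllers that must learn $P$. The kernel is *doubly substochastic* if $\sum_xP(x,y)\le1$ for every $y$.

In the *independent move model*,
$$x_t=f(x_{t-1},w_t),\tag{1}$$
where $f$ is any map and the moves $w_t$ are i.i.d. with a strictly positive law $p$ on $[Z]$, $Z\ge2$. We write $f(x,w)$ for the cell reached from $x$ along a word $w$. Two cases are of special interest.

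- On the *tree*, cells are words and $f$ appends a letter.
- On the *random network*, $|\mathcal X|=n$, the maps $f(\cdot,1),\dots,f(\cdot,Z)$ are independent uniform permutations, and $x_0$ is uniform. The policy is chosen after $f$ is drawn.

### B. Observation Model

At time $t$ the controller activates a finite set $a_t\subseteq\mathcal X$, using past observations and independent randomness. If $x_t\in a_t$, it observes $y_t=x_t$ with probability $q\in(0,1]$, independently over time. In all other cases it observes an erasure $\mathcal E$. The sensors of [1] have $q=1$.

Where stated, a *safe sensing action* $\hat a_s$ is also available. It reveals $x_t$ with certainty and costs $|\hat a_s|=D$ activations, where $D$ is a positive integer. The experiments in [1] charge one activation per cell for it, which is $D=n$. A policy is *$T_{\max}$ safe* if it uses this action after at most $T_{\max}+1$ consecutive erasures.

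### C. Energy and Tracking Reward

We omit the exit state of [1] and use long-run averages. The *average energy* and *detection rate* of a policy are
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E|a_t|\qquad\text{and}\qquad\liminf_{T\to\infty}\frac1T\sum_{t\le T}\Pr(y_t\ne\mathcal E).$$
The *average reward* is the lower limit of the time averages of $r\Pr(y_t\neq\mathcal E)-c\,\mathbb E|a_t|$, where $r,c>0$. Activating every sensor of a finite network gives detection rate $q$.

## III. Track-MDP Formulation

The structure identified in [1] persists when $q<1$. A detection reveals the state, and every observation before the next detection is an erasure. Given its random seed and the history up to a detection at $x$, any policy therefore follows a fixed sequence $a_1,a_2,\dots$ until the next detection. We call this sequence a *schedule from $x$*. It ends if the safe action is used.

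Let $\mu_t(y)$ be the probability that the target is at $y$ and still undetected after $t$ steps. Then $\mu_0$ is the point mass at $x$, and
$$\mu_t(y)=(\mu_{t-1}P)(y)\big(1-q\,\mathbf 1\{y\in a_t\}\big),$$
with $\mu_t=0$ after the safe action. Put $\sigma_t=\sum_y\mu_t(y)$. The schedule has *energy* $\sum_{t\ge1}|a_t|\sigma_{t-1}$ and mean duration $\sum_{t\ge0}\sigma_t$. It is *complete* if $\sigma_t\to0$.

Let $J(x)$ be the infimum of the energies of complete schedules from $x$, and let $J=\sup_xJ(x)$.

## IV. The Tracking Entropy

For $0<\alpha<1$ define
$$\Psi_t(\alpha)=\sup_x\sum_yP^t(x,y)^\alpha,\qquad\phi(\alpha)=\lim_{t\to\infty}\frac1t\log\Psi_t(\alpha).$$
Since $(u+v)^\alpha\le u^\alpha+v^\alpha$, we have $\Psi_{s+t}\le\Psi_s\Psi_t$. Hence the limit exists and $\Psi_t\ge e^{t\phi}$. The function $\phi$ is convex and nonincreasing, with values in $[0,\log Z]$. For random walks on groups, $\phi(\alpha)/(1-\alpha)$ is the asymptotic Rényi entropy studied in [15].

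**Definition 1.** The *tracking entropy* of $P$ is
$$H^*=\inf_{0<\alpha<1/2}\frac{\phi(\alpha)}{1-2\alpha}.$$
The kernel is *regular* if it is doubly substochastic and $\phi$ is differentiable on $(0,1)$.

The tree is regular, with $\phi(\alpha)=\log\sum_jp_j^\alpha$. We denote its tracking entropy by $H^*(p)$. A random walk on $\mathbb Z^2$ with bounded steps is also regular, but has $H^*=0$. The threshold is nontrivial only when the number of reachable cells grows exponentially.

Let $I(Q)=\sum_jQ_j\log(Q_j/p_j)$. The source coding error exponent [16] is
$$E(R)=\min\{I(Q):H(Q)\ge R\},$$
with $E(R)=\infty$ for $R>\log Z$. It is convex and nondecreasing.

**Lemma 1.** *We have*
$$H^*(p)=\max\{H(Q):I(Q)\le H(Q)\}.\tag{2}$$
*Moreover, $E(R)<R$ for $0<R<H^*(p)$, and $E(R)>R$ for $R>H^*(p)$.*

*Proof.* The constraint reads $2H(Q)+\sum_jQ_j\log p_j\ge0$. Its left side is concave and is positive at $Q=p$. By Lagrange duality, the maximum equals
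$$\inf_{\lambda>0}\,(1+2\lambda)\log\sum_jp_j^{\lambda/(1+2\lambda)}.$$
Setting $\alpha=\lambda/(1+2\lambda)$ gives (2).

The convex function $E(R)-R$ is negative on $(0,H(p)]$ and nonpositive at $H^*(p)$, so it is negative on $(0,H^*(p))$. If $E(R)\le R$, the minimizing $Q$ is feasible in (2), so $R\le H^*(p)$. ∎

## V. Theoretical Results

### A. Threshold for Bounded Energy

**Theorem 1.** *Suppose no safe action is available.*

*(a) If $\theta>H^*$, then $J<\infty$. For every $\varepsilon>0$, some policy has finite average energy and detection rate at least $q-\varepsilon$.*

*(b) If $P$ is regular and $\theta<H^*$, then $J=\infty$.*

*Implication of the threshold.* The policy in (a) is simple. Fix $R\in(H^*,\theta)$ and a large $M$. At $t$ steps after a detection at $x$, activate the $\lceil Me^{Rt}\rceil$ most likely cells under $P^t(x,\cdot)$. For regular kernels, no use of the posterior belief can improve on the threshold that this rule attains.

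### B. Perfect Sensors

The same quantity governs the sensors of [1] when the target moves quickly. Let $J_N$ be the value of $J$ for the kernel $P^N$, with $q=1$ and no safe action.

**Theorem 2.** *If $P$ is regular, then $\frac1N\log J_N\to H^*$ as $N\to\infty$.*

### C. Energy Exponent Below the Threshold

For the model (1) and $\theta<H^*(p)$, define
$$\Delta=\theta-E(\theta),\qquad\tau=\inf_{\theta<R\le\log Z}\frac{\Delta+E(R)}{\Delta\,(R-\theta)},\qquad\gamma=\frac1{1+\theta\tau}.\tag{3}$$
By Lemma 1, $\Delta>0$, and so $0<\gamma<1$.

**Theorem 3.** *Fix $p$, $q<1$ and $\varepsilon>0$ in the model (1), with a safe action of cost $D$.*

*(a) Suppose $\theta>H^*(p)$. There is $B=B(p,q,\varepsilon)$ such that, for every $f$ and $D$, some policy has average energy at most $B$ and detection rate at least $q-\varepsilon$.*

*(b) Suppose $\theta<H^*(p)$. For every $f$, some policy has average energy at most $D^\gamma(\log D)^{O(1)}$ and detection rate at least $q-o(1)$ as $D\to\infty$, uniformly in $f$.*

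*(c) Suppose $\theta<H^*(p)$, and let $D\to\infty$ with $D\le n$. With probability tending to one over the random network, every policy of average energy at most $D^{\gamma-\varepsilon}$ has detection rate $o(1)$.*

*The policies in (a) and (b) are $T_{\max}$ safe with $T_{\max}=O(\log 2D)$. Part (c) imposes no such constraint.*

*Implication of the exponent.* Take $D=n$ on the random network. Above the threshold, a constant average number of sensors performs nearly as well as all $n$. Below it, the attainable detection rate jumps from $0$ to $q$ as the budget passes $n^{\gamma+o(1)}$. For uniform $p$, (3) gives $\gamma=1-\theta/\log Z$.

### D. Comparison with $\mathrm{Q}_{\mathrm{MDP}}$

Apart from the safe action, $\mathrm{Q}_{\mathrm{MDP}}$ activates only cells of predicted probability at least $c/r$. It therefore uses at most $r/c$ sensors at a time.

**Theorem 4.** *Fix $p$ and $q<1$. There is $\varepsilon_0>0$ with the following property. Let $D\to\infty$ with $D\le n$ and $r/c\le D^{\varepsilon_0}$. With probability tending to one over the random network, every policy whose actions other than $\hat a_s$ use at most $r/c$ sensors has average reward at most $o(r)$.*

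Suppose that $\theta>H^*(p)$ and $r/c$ is a large constant. By Theorem 3(a), the optimal policy earns nearly $qr$ or more, while $\mathrm{Q}_{\mathrm{MDP}}$ earns asymptotically nothing. On these networks, occasional very wide searches are necessary.

### E. False Alarms

Now let each active sensor also raise a false alarm with probability $\eta$, independently of everything else. The controller cannot distinguish false alarms from detections, so the Track-MDP reduction no longer applies. Performance is measured by the *Hamming accuracy* $\liminf_T\frac1T\sum_{t\le T}\Pr(\hat x_t=x_t)$ of a causal estimate $\hat x_t$.

**Theorem 5.** *Fix $p$, $q<1$ and $\varepsilon>0$ in the model (1).*

*(a) If $\theta>H^*(p)$, there are $B$ and $\eta_0>0$, depending only on $p,q,\varepsilon$, with the following property. For every $f$ and $\eta\le\eta_0$, some policy without the safe action satisfies $\mathbb E|a_t|\le B$ and $\Pr(\hat x_t=x_t)\ge q-\varepsilon$ for all $t$.*

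*(b) If $\theta<H^*(p)$, then for every $\eta$, Theorem 3(c) holds with Hamming accuracy in place of detection rate.*

## VI. Numerical Illustration

Table I evaluates the critical detection probability $1-e^{-H^*(p)}$ for two moves, using (2). It also lists the values that the Shannon entropy $H$ and the guesswork exponent $H_{1/2}=2\log\sum_j\sqrt{p_j}$ would predict.

**Table I.** Predicted and actual critical detection probabilities.

| $p$ | $1-e^{-H}$ | $1-e^{-H_{1/2}}$ | $1-e^{-H^*}$ |
|---|---|---|---|
| $(0.5,\,0.5)$ | 0.500 | 0.500 | **0.500** |
| $(0.9,\,0.1)$ | 0.278 | 0.375 | **0.500** |
| $(0.99,\,0.01)$ | 0.054 | 0.166 | **0.420** |
| $(0.999,\,0.001)$ | 0.008 | 0.059 | **0.247** |

Rare moves matter far more than either prediction suggests. A target that makes its usual move nine times in ten has the same threshold as one that tosses a fair coin.

## VII. Conclusion

For regular kernels, the tracking entropy determines the sensor quality needed for bounded energy, and also the energy needed by perfect sensors against a fast target. On random networks we also found the exact exponent of the energy below the threshold. We have not treated the boundary case $\theta=H^*$ or the converse for kernels that are not regular. The exact threshold at a fixed positive false alarm probability also remains open.

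## Appendix

We use three standard facts [16]. Words of length $t$ have at most $(t+1)^Z$ types. At most $e^{tH(Q)}$ words have type $Q$. Their total probability is at most $e^{-tI(Q)}$.

**Definition 2.** The *guesswork* of $\mu$ is $G(\mu)=\sum_{j\ge1}\min(j,D)\,\mu^\downarrow(j)$, with $D=\infty$ when there is no safe action. It is monotone and homogeneous in $\mu$.

**Lemma 2.** *Consider a complete schedule of energy $J_0$.*

*(i) Every action of the schedule satisfies $|a_t|\sigma_{t-1}\le J_0$. If $q<1$, then $|a_t|\le J_0e^{\theta t}$.*

*(ii) If $P$ is doubly substochastic, then $J_0\ge G(\mu_t)$ for every $t$.*

*Proof.* Part (i) follows from the definition of energy, since $\sigma_{t-1}\ge(1-q)^{t-1}$ until the safe action has been used.

For (ii), let $Y$ be the energy spent after step $t$, and fix an integer $0\le m<D$. Suppose the target is undetected at step $t$ and $Y\le m$. By completeness, it then almost surely meets one of the first $m$ sensor activations scheduled after $t$.

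Let $g(y)$ be the probability of meeting one of these activations, given $x_t=y$. Then $0\le g\le1$. Also $\sum_yg(y)\le m$, because the columns of every power of $P$ sum to at most one. Hence $\sum_y\mu_t(y)g(y)\le\sum_{j\le m}\mu_t^\downarrow(j)$, and
$$\Pr(Y>m)\ge\sum_{j>m}\mu_t^\downarrow(j).$$
Summing over $m$ proves the claim. ∎

**Lemma 3.** *(i) Suppose every cell has a schedule of energy at most $B$ and mean duration at most $m$. Restarting these schedules at each detection gives average energy at most $B$ and detection rate at least $1/m$.*

*(ii) On the random network with a safe action, suppose $J(x)\ge J_0$ for all but a fraction $\beta$ of the cells. For any policy, the number $N_T$ of detections by time $T$ satisfies*
$$\mathbb EN_T\le\beta T+\frac{D+\sum_{t\le T}\mathbb E|a_t|}{J_0}.$$
*The same holds if policies and schedules are both restricted to at most $k$ sensors in each action other than $\hat a_s$.*

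*Proof.* (i) At most $\min(T,1+N_T)$ schedules start before time $T$, and their durations total at least $T$. So the expected energy is at most $BT$, and $m(1+\mathbb EN_T)\ge T$.

(ii) Force the safe action at time $T+1$. Each detection by time $T$ then starts a complete schedule. Its conditional expected energy is at least $J_0$ unless the cell is exceptional. Since $x_t$ is uniform for every $t$, the expected number of detections at exceptional cells is at most $\beta T$. ∎

The next lemma shows that slowly growing actions leave a set of paths with exponentially large guesswork unobserved. Differentiability plays the same role here as in the Gärtner–Ellis lower bound.

**Lemma 4.** *Let $P$ be regular, $D=\infty$ and $0<R_0<H^*$. There are $R>R_0$ and $\lambda>0$ such that, for every $\varepsilon\in(0,1)$ and all large $T$, some cell $x$ has the following property. If $\varepsilon T\le t\le T$ and $|a_i|\le e^{Ri}$ for $\varepsilon T\le i\le t$, then*
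$$\nu(y)=\Pr\big(x_t=y,\ x_i\notin a_i\text{ for all }\varepsilon T\le i\le t\ \big|\ x_0=x\big)$$
*satisfies $\sum_y\nu(y)\ge e^{-Rt}$ and $G(\nu)\ge e^{\lambda t}$.*

*Proof.* **Step 1: choice of $\alpha$.** Put
$$h(\alpha)=\phi(\alpha)-\alpha\phi'(\alpha),\qquad d(\alpha)=2\phi(\alpha)+(1-2\alpha)\phi'(\alpha).$$
The tangent to $\phi$ at $\alpha$ takes the values $h$, $d/2$ and $d-h$ at $0$, $1/2$ and $1$. In particular $d\le2\phi(1/2)$. The function $d$ is continuous, because $\phi$ is convex and differentiable.

If $\phi(1/2)=0$, then $\phi$ vanishes on $[1/2,1)$, so $\phi'(1/2)=0$ and $H^*=0$. Hence $\phi(1/2)>0$, and $d>0$ near $1/2$.

Let $\alpha$ approach the infimum of $\{\alpha\in(0,1/2):d(\alpha)>0\}$ from within this set. Either $\alpha\to0$ or $d(\alpha)\to0$, and in both cases $\alpha d(\alpha)\to0$. The identity $(1-2\alpha)h=\phi-\alpha d$ then gives $h\ge H^*-o(1)$. We may therefore fix $\alpha<1/2$ with $h>R_0$ and $d>0$. Choose
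$$\max(R_0,h-d)<R<h,\qquad\lambda=d/2.$$

**Step 2: the actions remove little of the $\alpha$-th power sum.** Write $S_t=\sum_yP^t(x,y)^\alpha$, and choose $x$ with $S_T\ge\frac12e^{T\phi(\alpha)}$. Since $S_T\le S_t\Psi_{T-t}(\alpha)$, we have $S_t\ge e^{t\phi(\alpha)-o(T)}$, uniformly in $t\le T$.

A path that is not counted in $\nu$ meets some $a_i$. By subadditivity of $u\mapsto u^\alpha$,
$$S_t\le\sum_y\nu(y)^\alpha+\sum_{\varepsilon T\le i\le t}\Psi_{t-i}(\alpha)\sum_{y\in a_i}P^i(x,y)^\alpha.\tag{4}$$
As $\alpha'\downarrow\alpha$, the ratio $(\alpha'\phi(\alpha)-\alpha\phi(\alpha'))/(\alpha'-\alpha)$ tends to $h>R$. So there are $\alpha'>\alpha$ and $\delta>0$ with
$$(1-\alpha/\alpha')R+(\alpha/\alpha')\phi(\alpha')=\phi(\alpha)-\delta.$$
By Hölder's inequality, the innermost sum in (4) is at most
$$|a_i|^{1-\alpha/\alpha'}\Psi_i(\alpha')^{\alpha/\alpha'}\le e^{i(\phi(\alpha)-\delta)+o(T)}.$$
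The second term of (4) is thus at most $e^{t\phi(\alpha)-\delta\varepsilon T+o(T)}$. It follows that $\sum_y\nu(y)^\alpha\ge e^{t\phi(\alpha)-o(T)}$.

**Step 3: extrapolation.** The function $\beta\mapsto\log\sum_y\nu(y)^\beta$ is convex. At a fixed $\alpha''<\alpha$ it is at most $t\phi(\alpha'')+o(T)$. Hence, for $\beta>\alpha$,
$$\frac1t\log\sum_y\nu(y)^\beta\ge\phi(\alpha)+(\beta-\alpha)\frac{\phi(\alpha)-\phi(\alpha'')}{\alpha-\alpha''}-o(1).$$
For $\alpha''$ close to $\alpha$, the right side is close to the tangent value at $\beta$.

At $\beta=1$ this value is $d-h>-R$, which proves the first claim. At $\beta=1/2$ it is $d/2$. Since $\nu$ has at most $Z^t$ nonzero entries, Cauchy–Schwarz gives
$$\Big(\sum_y\sqrt{\nu(y)}\Big)^2\le(1+t\log Z)\,G(\nu),$$
as in [14]. This proves the second claim, because $\lambda<d$. ∎

### A. Proof of Theorem 1

(a) Fix $R\in(H^*,\theta)$. Choose $\alpha<1/2$, $\varphi<(1-2\alpha)R$ and $C\ge1$ such that $\Psi_t(\alpha)\le Ce^{\varphi t}$ for all $t$. For $M\ge1$, let $a_t$ consist of the $m=\lceil Me^{Rt}\rceil$ most likely cells under $P^t(x,\cdot)$, or of its whole support if that is smaller.

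Every other cell has probability at most $(\Psi_t/m)^{1/\alpha}$. Therefore
$$\Pr(x_t\notin a_t)\le\Psi_t\,(\Psi_t/m)^{(1-\alpha)/\alpha}\le\frac{C^{1/\alpha}}{M}e^{-\kappa t},\qquad\kappa=\frac{(1-\alpha)R-\varphi}{\alpha}>R.\tag{5}$$
Splitting according to the last step $j\le t$ with $x_j\notin a_j$, we obtain
$$\sigma_t\le(1-q)^t+\sum_{j=1}^t\Pr(x_j\notin a_j)(1-q)^{t-j}\le(1-q)^t+\frac{C^{1/\alpha}}{M}\,t\,e^{-\min(\theta,\kappa)t}.\tag{6}$$
Since $\min(\theta,\kappa)>R$, the energy is bounded uniformly in $x$. The mean duration is at most $1/q+O(1/M)$. Lemma 3(i) completes the proof.

(b) Suppose $J<\infty$. Apply Lemma 4 with $R_0=\theta$ and $\varepsilon<\min(1,\lambda/\theta)$. From the resulting cell, take a complete schedule of energy at most $J+1$.

By Lemma 2(i), $|a_i|\le(J+1)e^{\theta i}\le e^{Ri}$ for $i\ge\varepsilon T$ when $T$ is large. A path counted in $\nu$, with $t=T$, can be detected only before step $\varepsilon T$. Hence $\mu_T\ge e^{-\theta\varepsilon T}\nu$. Lemma 2(ii) gives $J+1\ge e^{(\lambda-\theta\varepsilon)T}$ for all large $T$, a contradiction. ∎

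### B. Proof of Theorem 2

Fix $R>H^*$. At the $j$-th reading, use the set $a_{jN}$ constructed above, with $M=1$. By (5), the energy is at most
$$2C^{1/\alpha}\sum_{j\ge0}e^{RN(j+1)-\kappa Nj}=O(e^{RN}).$$
This proves the upper bound. It also settles the case $H^*=0$, since $J_N\ge1$.

Now let $0<R_0<H^*$, and take $R,\lambda$ from Lemma 4. Fix an integer $m>\max(1,R_0/\lambda)$, and put $T=mN$ and $\varepsilon=1/m$. Suppose that $N$ is large and that a complete schedule from the cell of Lemma 4 has energy at most $e^{R_0N}$.

We show by induction on $j\le m$ that the $j$-th action has size at most $e^{RNj}$ and that $\sigma_j\ge e^{-RNj}$. Given the bound on $\sigma_{j-1}$, the size bound follows from Lemma 2(i). The bound on $\sigma_j$ then follows from Lemma 4 at $t=jN$, with empty actions between readings.

At $j=m$, Lemma 4 gives $G(\mu_m)\ge e^{\lambda mN}>e^{R_0N}$. This contradicts Lemma 2(ii) for the kernel $P^N$. ∎

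### C. Proof of Theorem 3(a) and (b)

(a) For every $f$ we have $\Psi_t(\alpha)\le(\sum_jp_j^\alpha)^t$. The proof of Theorem 1(a) therefore applies with constants independent of $f$. By (6), $D\sigma_T\le1$ for some $T=O(\log2D)$. Using the safe action at step $T+1$ adds at most one to the energy.

(b) Put $g=\gamma\log D$ and $T=\lfloor\tau g\rfloor$. Call a word of length $t$ *listed* if it can be split as $uv$, with $v$ possibly empty, so that
$$|u|\hat H(u)+|v|\hat H(v)\le g+\theta t.$$
At step $t\le T$, activate $f(x,w)$ for every listed $w$ of length $t$. Then $|a_t|\le(t+1)^{2Z+1}e^{g+\theta t}$. At step $T+1$, use the safe action.

Fix $1\le i\le j\le t\le T$, and put $R_i=\theta+g/i$. Suppose the prefixes of lengths $i$ and $j$ of the target's word are both unlisted. Let $h_1$ and $h_2$ be the empirical entropies of its first $i$ letters and its next $j-i$ letters, with $h_2=\theta$ if $j=i$. Then
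$$h_1>R_i,\qquad i(h_1-R_i)\ge(j-i)(\theta-h_2).$$
These inequalities imply
$$iE(h_1)+(j-i)E(h_2)\ge iE(R_i)+(j-i)E(\theta).\tag{7}$$
For $h_2\ge\theta$, this follows from monotonicity of $E$. For $h_2<\theta$, it holds because the slope of $E$ over $[R_i,h_1]$ is at least its slope over $[h_2,\theta]$.

Taking $R=R_i$ in (3) gives $iE(R_i)\ge(\tau g-i)\Delta\ge(j-i)\Delta$. So the right side of (7) is at least $(j-i)\theta$. Summing over pairs of types, both prefixes are unlisted with probability at most $(t+1)^{2Z}e^{-\theta(j-i)}$.

If $i$ and $j$ are the first and last unlisted lengths up to $t$, the target is in an active cell on at least $t-(j-i+1)$ steps. Summing over $i$ and $j$, and including the case in which every prefix is listed, we get
$$\sigma_t\le(t+1)^{2Z+2}e^{-\theta(t-1)}\qquad(t\le T).\tag{8}$$
The first $T$ steps therefore cost at most $e^g(\log D)^{O(1)}$. The safe action costs at most $De^{-\theta\tau g}(\log D)^{O(1)}$. Both $e^g$ and $De^{-\theta\tau g}$ equal $D^\gamma$.

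For $t\le g/\log Z$ every word is listed, so $\sigma_t\le(1-q)^t$. Together with (8), this bounds the mean duration by $1/q+o(1)$. Lemma 3(i) completes the proof. ∎

### D. Proof of Theorem 3(c)

The lower bound uses paths that first outrun the active sets and then stay outside them.

Put $L=\log D$. Fix laws $Q_1,Q_2$ on $[Z]$, and write $H_i=H(Q_i)$ and $I_i=I(Q_i)$. Fix $u_1>0$ and $u_2\ge0$, and define
$$t_1=\lceil u_1L\rceil,\qquad t_2=t_1+\lceil u_2L\rceil,\qquad h_t=\min(t,t_1)H_1+(t-t_1)_+H_2,$$
$$s_0=u_1(H_1-I_1-\theta)+u_2(H_2-I_2).$$

**Lemma 5.** *Suppose $u_1H_1+u_2H_2<1$ and $\delta>0$, and let $D\to\infty$ with $D\le n$. With probability tending to one, all but $o(n)$ cells $x$ of the random network have the following property. If a complete schedule from $x$ avoids the safe action through step $t_2$, and has $|a_t|\le e^{h_t-\delta L}$ for $t_1\le t\le t_2$, then its energy is at least $D^{s_0-\delta}$.*

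*Proof.* Decreasing $\delta$ strengthens the claim, so assume $\delta<1-u_1H_1-u_2H_2$. Put $\xi=\delta/5$.

Let $\mathsf Q$ be the product law with $t_1$ letters drawn from $Q_1$, followed by $t_2-t_1$ letters drawn from $Q_2$. Call a word $w$ *typical* if
$$|\log\mathsf Q(w_1\cdots w_t)+h_t|\le\xi L\ \text{ for all }t\le t_2,\qquad\log p(w)\ge-h_{t_2}-(u_1I_1+u_2I_2+\xi)L.$$
By Kolmogorov's maximal inequality, the typical words have $\mathsf Q$-probability $1-o(1)$. For large $D$, the number $m$ of their prefixes satisfies
$$m\le(t_2+1)e^{h_{t_2}+\xi L}\le D^{1-\delta/2}.$$

We expose the network along these prefixes, in the manner of [17]. Start at $x$, declare the empty prefix *clean*, and process the prefixes in order of length. If the parent of a prefix is clean, reveal the endpoint of the prefix. Declare the prefix clean if this cell has not appeared before.

Clean prefixes have distinct endpoints, so each query reveals a new value of one of the permutations. It hits an earlier cell with conditional probability at most $m/(n-m)$. A given typical word is therefore clean with probability at least $1-t_2m/(n-m)=1-o(1)$. By Markov's inequality, with probability tending to one, the clean typical words have $\mathsf Q$-probability at least $1/2$ for all but $o(n)$ starting cells. Fix such a cell.

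For $t_1\le t\le t_2$, the clean typical words that lie in $a_t$ at step $t$ have $\mathsf Q$-probability at most $|a_t|e^{-h_t+\xi L}\le D^{-4\xi}$. Let $W$ be the set of clean typical words that avoid all these actions. Then $\mathsf Q(W)\ge1/4$, and so
$$\tfrac14e^{h_{t_2}-\xi L}\le|W|\le D.$$
The words of $W$ end in distinct cells. Each contributes at least $e^{-\theta t_1}p(w)$ to $\mu_{t_2}$. Hence
$$G(\mu_{t_2})\ge\tfrac12|W|^2e^{-\theta t_1}\min_{w\in W}p(w)\ge D^{s_0-3\xi-o(1)}.$$
Lemma 2(ii) proves the claim. ∎

To prove (c), we may assume $\varepsilon<\gamma$. Put $s=\gamma-\varepsilon/4$. By (3), there is $Q_1$ with $H_1>\theta$ and
$$s\left(1+\theta\,\frac{\Delta+I_1}{\Delta(H_1-\theta)}\right)<1.\tag{9}$$
Let $Q_2$ attain $E(\theta)$. If $\theta\le H(p)$, then $Q_2=p$ and $I_2=0$. Otherwise $H_2=\theta$. In both cases $H_2\ge\theta$ and $H_2/(H_2-I_2)=\theta/\Delta$. Choose
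$$u_1=\frac s{H_1-\theta},\qquad u_2=\frac{u_1I_1}{H_2-I_2}.$$
Then $s_0=s$, and $u_1H_1+u_2H_2$ equals the left side of (9). Moreover, $h_t\ge sL+\theta t$ for $t_1\le t\le t_2$.

Suppose a complete schedule has energy at most $D^{s-\varepsilon/4}$. By Lemma 2(i), $|a_t|\le D^{s-\varepsilon/4}e^{\theta t}$. For $t\le t_2$ and large $D$ this is less than $D$, so the safe action is not used. For $t_1\le t\le t_2$ it is at most $e^{h_t-\varepsilon L/4}$.

Lemma 5, with $\delta=\varepsilon/8$, now gives a contradiction at all but $o(n)$ cells. Those cells have $J(x)\ge D^{\gamma-\varepsilon/2}$. By Lemma 3(ii), the detection rate is at most $o(1)+D^{-\varepsilon/2}$. ∎

### E. Proof of Theorem 4

Write $H=H(p)$. Apply Lemma 5 with
$$Q_1=Q_2=p,\qquad\delta=\varepsilon_0,\qquad u_1=\frac{2\varepsilon_0}H,\qquad u_2=\frac1{2(H+\theta)}.$$
For small $\varepsilon_0$ we have $(u_1+u_2)H<1$. Actions with at most $D^{\varepsilon_0}$ sensors satisfy the size condition.

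From all but $o(n)$ cells, a complete schedule of this kind that avoids the safe action through step $t_2$ has energy at least $D^{u_2H-O(\varepsilon_0)}$. A schedule that uses the safe action by step $t_2$ has energy at least $De^{-\theta t_2}\ge D^{1/2-O(\varepsilon_0)}$. Both bounds exceed $D^{\varepsilon_0}$ when $\varepsilon_0$ is small.

Lemma 3(ii), with $J_0=r/c$, then bounds the expected reward over $T$ steps by $o(1)\,rT+cD$. Divide by $T$ and let $T\to\infty$. ∎

### F. Proof of Theorem 5

(a) By Lemma 1, we can choose
$$H^*(p)<R<\kappa'<\kappa<\min(\theta,E(R)).$$
Next choose $z\in(0,1)$ and a large integer $K$ such that
$$\beta:=e^{\kappa'}(e^{-\theta}+z)+\sum_{d\ge K}e^{(\kappa'-\kappa)d}<1,\qquad\sum_{d\ge K}e^{-\kappa d}\le\frac\varepsilon2,$$
and such that $(d+1)^Ze^{-dE(R)}\le\frac12e^{-\kappa d}$ for all $d\ge K$. Finally choose $\rho\in(0,1)$ with $\kappa'':=\kappa'-2\rho\log(1/z)>R$. Let $\mathcal W_d$ be the set of words of length $d$ with $\hat H\le R$.

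**The policy.** Before time $K$, activate every cell reachable from $x_0$ at that time. For $t\ge K-1$, choose $a_{t+1}$ as follows.

1. Find a feasible path $\bar x_0=x_0,\bar x_1,\dots,\bar x_t$ that passes through the largest number of recorded alarms.
2. Let $A_t$ be the largest $u\le t$ such that the last $u$ positions of this path contain fewer than $\rho u$ alarms. Put $A_t=0$ if there is none. Set $j=\max(A_t+1,K)$.
3. Activate every cell $f(\bar x_s,v)$, where $t+1-j\le s\le t$ and $v$ is the suffix of length $t+1-s$ of a word in $\mathcal W_j$.

This gives
$$|a_{t+1}|\le j(j+1)^Ze^{Rj}.\tag{10}$$

**Bad intervals.** Assign an independent false alarm indicator to every cell and time, whether or not the sensor is active. Call an interval $(s,s+d]$ *deceptive* if some feasible path of length $d$ from $x_s$ meets at least $\rho d/2$ false alarms during it. Given the past up to $s$, this has probability at most $\zeta^d$, where $\zeta=2Z\eta^{\rho/2}$. Take $\eta_0$ so small that $\zeta\le\frac12e^{-\kappa/\rho}$.

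Call an interval of length $d\ge K$ *bad* if it is deceptive or if the target's moves during it form a word outside $\mathcal W_d$. Its conditional probability of being bad is at most $e^{-\kappa d}$.

We claim that if $x_{t+1}\notin a_{t+1}$, then a bad interval ends at $t+1$. This is clear if the last $j$ moves lie outside $\mathcal W_j$. Otherwise, step 3 forces $\bar x_s\ne x_s$ for all $t+1-j\le s\le t$. Let $t-d$ be the last time at which the two paths agree, so that $d\ge j>A_t$. The last $d$ positions of $\bar x$ contain at least $\rho d$ alarms, all of them false. Hence $(t-d,t+1]$ is deceptive, which proves the claim.

In particular, $\Pr(x_t\notin a_t)\le\varepsilon/2$ for all $t$.

**Few detections are unlikely.** We use a covering argument of the kind familiar from tree codes [18]. Let $F_{t,u}$ be the event that fewer than $2\rho u$ true detections occur in $(t-u,t]$.

Scan backward from $t$. If the target is in an active cell at the current time, remove that time and label it a hit or a miss. Otherwise remove a bad interval ending there. Stop once at least $u$ times have been removed.

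The pieces are disjoint. By successive conditioning, the probability of a given pattern is at most the product of $e^{-\theta}$ for each miss and $e^{-\kappa d}$ for each interval of length $d$. On $F_{t,u}$, a pattern with $b$ hits and total length $\ell$ satisfies $z^{b-2\rho u}e^{\kappa'(\ell-u)}\ge1$. Inserting this factor and summing over all sequences of pieces gives
$$\Pr(F_{t,u})\le z^{-2\rho u}e^{-\kappa'u}\sum_{i\ge0}\beta^i=\frac{e^{-\kappa''u}}{1-\beta}.$$

**Energy.** Suppose $A_t=u\ge1$. Let $s$ be the last time at or before $t-u$ with $\bar x_s=x_s$, and put $m=t-u-s$.

If $m\ge\rho u$, then by maximality of $u$ the path $\bar x$ has more than $\rho m$ alarms in $(s,t-u]$. All are false, so this interval is deceptive. The probability of this case is at most $\sum_{m\ge\rho u}\zeta^m\le2e^{-\kappa u}$.

If $m<\rho u$, then $\bar x$ has fewer than $2\rho u$ alarms in $(s,t]$. Following $\bar x$ until time $s$ and the target afterwards gives another feasible path. By the choice of $\bar x$, the target's path also has fewer than $2\rho u$ alarms in $(s,t]$. So $F_{t,u}$ occurs.

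Thus $\Pr(A_t=u)=O(e^{-\kappa''u})$. Since $\kappa''>R$, (10) gives $\mathbb E|a_t|\le B$, where $B$ does not depend on $t$, $f$ or $\eta\le\eta_0$.

**Accuracy.** When exactly one sensor raises an alarm, let $\hat x_t$ be its cell. Otherwise choose $\hat x_t$ arbitrarily. Then
$$\Pr(\hat x_t=x_t)\ge q-\Pr(x_t\notin a_t)-\eta\,\mathbb E|a_t|\ge q-\frac\varepsilon2-\eta B.$$
Decreasing $\eta_0$ to at most $\varepsilon/(2B)$ proves (a).

(b) We may assume $\varepsilon<\gamma$. A controller whose sensors raise no false alarms can simulate them, and so can run any policy designed for the noisy sensors. At time $t$, let it also activate the at most $Z$ successors of $\hat x_{t-1}$, without passing the extra readings to the simulated policy. This adds at most $Z$ to the average energy. The resulting detection rate is at least $q$ times the Hamming accuracy of the simulated policy. Theorem 3(c), applied with $\varepsilon/2$, completes the proof. ∎
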